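# A short convergence proof for constraint decomposition methods for strongly convex minimization

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Domain decomposition (DD) and multigrid (MG) methods can be applied to a variational inequality by writing its constraint set as a sum of smaller convex sets. Tai [8] formulates a parallel and a sequential algorithm of this kind. His main result [8, Theorem 2.1], proved in [7], gives a linear convergence rate for both. It assumes a strongly convex differentiable functional on a reflexive Banach space, a stable decomposition, and a strengthened Cauchy–Schwarz inequality. In this note we give a short proof under the same assumptions, for both algorithms and all their admissible relaxation parameters. Each subproblem is tested once, and the sum of the resulting inequalities gives the rate up to a perfect square. The rate obtained is also better than the original one.

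We know of no proof besides [7] that covers the whole theorem, but there are several analyses of related cases; see [2] for a survey on obstacle problems. Chen, Hu and Wise [1] simplify the unconstrained theory of Tai and Xu [9], using an orthogonality relation that fails under constraints. Park [5] and Jiang, Park and Xu [4] treat parallel and randomized methods. For quadratic energies, Hilb and Langer [3] prove a sublinear rate for both algorithms without strong convexity, and Park [6] characterizes the exact contraction factor of sequential methods. Our bound is not meant to improve on these specialized results.

The ingredients of our proof come from this literature. The descent inequality (2.11) and the telescoping behind (2.12) are standard, see [7, 9] and [3, Lemma 4.1]. Linearizing at the old iterate, and comparing with a convex combination of that iterate and the solution, are both done in [3, Proposition 4.10] and [4, Lemma 3.3]. Strong convexity is used to absorb an error term in [4, Theorem 3.12] and [6, Proposition 3.4]. Our contribution is the arrangement: we insert the convex combination into the first-order condition of each subproblem, and keep the quadratic terms from both the local and the global problem. One chain of inequalities then handles both algorithms for nonquadratic functionals.

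**2. The algorithms and their convergence.** Let $V$ be a reflexive Banach space and let $F:V\to\mathbb R$ be convex, with Gâteaux differential $F':V\to V'$. For a nonempty closed convex set $K\subset V$, we seek the solution $u^*$ of

$$\min_{v\in K}F(v).\tag{2.1}$$

We are given subspaces $V_i$ and convex sets $K_i$ with

$$V=\sum_{i=1}^m V_i,\qquad K=\sum_{i=1}^m K_i,\qquad K_i\subset V_i.\tag{2.2}$$

The three assumptions of [8] involve positive constants $C_1$, $C_2$ and $\kappa$. First, there are possibly nonlinear maps $R_i:K\to K_i$ such that, for all $u,v\in K$,

$$u=\sum_{i=1}^m R_iu,\qquad \Big(\sum_{i=1}^m\|R_iu-R_iv\|^2\Big)^{1/2}\le C_1\|u-v\|.\tag{2.3}$$

Second, for all $w_{ij}\in V$, $\hat v_i\in V_i$ and $\tilde v_j\in V_j$,

$$\sum_{i,j=1}^m\big|\langle F'(w_{ij}+\hat v_i)-F'(w_{ij}),\tilde v_j\rangle\big|\le C_2\Big(\sum_{i=1}^m\|\hat v_i\|^2\Big)^{1/2}\Big(\sum_{j=1}^m\|\tilde v_j\|^2\Big)^{1/2}.\tag{2.4}$$

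The terms are taken in absolute value, so any partial sum obeys the same bound. Third,

$$\langle F'(y)-F'(x),y-x\rangle\ge\kappa\|y-x\|^2\qquad\forall x,y\in V.\tag{2.5}$$

Integrating (2.5) along the segment from $x$ to $y$ gives

$$F(y)-F(x)\ge\langle F'(x),y-x\rangle+\frac\kappa2\|y-x\|^2.\tag{2.6}$$

Each algorithm maps an iterate $u\in K$ to a new iterate $w\in K$. As in [8], the subproblems are understood to have minimizers, which is automatic when the $K_i$ are closed.

**Algorithm 1.** *Fix $\alpha\in(0,1/m]$. Independently for $j=1,\dots,m$, compute*

$$\hat w_j=\arg\min_{v_j\in K_j}F\Big(v_j+\sum_{i\ne j}R_iu\Big).\tag{2.7}$$

*Return $w=(1-\alpha)u+\alpha\sum_j\hat w_j$.*

**Algorithm 2.** *Fix $\alpha\in(0,1]$. For $j=1,\dots,m$ in turn, compute*

$$\hat w_j=\arg\min_{v_j\in K_j}F\Big(\sum_{i<j}\big[(1-\alpha)R_iu+\alpha\hat w_i\big]+v_j+\sum_{i>j}R_iu\Big).\tag{2.8}$$

*Return $w=(1-\alpha)u+\alpha\sum_j\hat w_j$.*

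**Theorem 2.1.** *Let (2.3), (2.4) and (2.5) hold. For every $u\in K$, Algorithms 1 and 2 satisfy*

$$F(w)-F(u^*)\le(1-\alpha t)\big(F(u)-F(u^*)\big),\qquad t=\min\Big\{1,\frac{\kappa^2}{(C_1C_2)^2}\Big\}.\tag{2.9}$$

*In particular, for $u\ne u^*$ they satisfy the estimate of* [8, Theorem 2.1]*:*

$$\frac{F(w)-F(u^*)}{F(u)-F(u^*)}\le1-\frac{\alpha}{(\sqrt{1+C^*}+\sqrt{C^*})^2},\qquad C^*=\Big(C_2+\frac{(C_1C_2)^2}{2\kappa}\Big)\frac2\kappa.\tag{2.10}$$

*Proof.* Put

$$e_j=\hat w_j-R_ju,\qquad s_j=R_ju-R_ju^*,\qquad E=\Big(\sum_j\|e_j\|^2\Big)^{1/2},\qquad r=\|u-u^*\|.$$

Then $e_j,s_j\in V_j$. By (2.3), $\sum_js_j=u-u^*$ and $(\sum_j\|s_j\|^2)^{1/2}\le C_1r$.

Let $x_j=u$ for Algorithm 1 and $x_j=u+\alpha\sum_{i<j}e_i$ for Algorithm 2, and set $z_j=x_j+e_j$. In both cases $\hat w_j$ minimizes $v_j\mapsto F(x_j+v_j-R_ju)$ over $K_j$, with minimum value $F(z_j)$. We first check that

$$F(u)-F(w)\ge\alpha\sum_j\big(F(x_j)-F(z_j)\big),\tag{2.11}$$

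$$\sum_j\big|\langle F'(z_j)-F'(u),s_j\rangle\big|\le C_1C_2Er.\tag{2.12}$$

For Algorithm 1, (2.11) is convexity applied to $w=(1-\alpha m)u+\alpha\sum_jz_j$, and (2.12) follows from the terms $i=j$ of (2.4).

For Algorithm 2, we have $x_1=u$, $x_{m+1}=w$ and $x_{j+1}=(1-\alpha)x_j+\alpha z_j$. Convexity gives $F(x_j)-F(x_{j+1})\ge\alpha(F(x_j)-F(z_j))$, which sums to (2.11). Moreover,

$$F'(z_j)-F'(u)=\sum_{i\le j}\big[F'(x_i+\alpha e_i)-F'(x_i)\big]+\big[F'(x_{j+1}+(1-\alpha)e_j)-F'(x_{j+1})\big].$$

Pair this with $s_j$ and sum the absolute values over $j$. By (2.4), the two parts contribute at most $\alpha C_1C_2Er$ and $(1-\alpha)C_1C_2Er$. This gives (2.12).

Now test the optimality condition $\langle F'(z_j),v_j-\hat w_j\rangle\ge0$ with $v_j=(1-t)R_ju+tR_ju^*\in K_j$. Since $v_j-\hat w_j=-e_j-ts_j$, we get

$$\langle F'(z_j),-e_j\rangle\ge t\langle F'(z_j),s_j\rangle.\tag{2.13}$$

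Therefore

$$\begin{aligned}
\frac{F(u)-F(w)}\alpha
&\ge\sum_j\langle F'(z_j),-e_j\rangle+\frac\kappa2E^2&&\text{by (2.11), (2.6)}\\
&\ge t\langle F'(u),u-u^*\rangle-tC_1C_2Er+\frac\kappa2E^2&&\text{by (2.13), (2.12)}\\
&\ge t\big(F(u)-F(u^*)\big)+\frac\kappa2tr^2-\kappa\sqrt t\,Er+\frac\kappa2E^2\quad&&\text{by (2.6), }\sqrt t\,C_1C_2\le\kappa\\
&=t\big(F(u)-F(u^*)\big)+\frac\kappa2\big(\sqrt t\,r-E\big)^2.
\end{aligned}$$

Dropping the square proves (2.9). Since $C^*\ge(C_1C_2/\kappa)^2$, we have $1/t\le1+C^*$, and (2.10) follows. ∎

The remarks below are not needed for the proof.

**Remark 2.2 (comparison with the original argument).** We outline the route of [7] from memory; the outline reproduces the constant in (2.10) exactly. Write $\Delta=F(u)-F(u^*)$, $D=(F(u)-F(w))/\alpha$ and $\hat w=\sum_j\hat w_j$. One proves four separate estimates,

$$E^2\le\frac{2D}\kappa,\qquad r^2\le\frac{2\Delta}\kappa,\qquad F(\hat w)-F(u^*)\le C_2E^2+C_1C_2Er,\qquad \Delta\le D+F(\hat w)-F(u^*).$$

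Young's inequality with a parameter $\mu\in(0,1)$ combines them into $(1-\mu)\Delta\le(1+C^*/\mu)D$. One then maximizes $\mu(1-\mu)/(\mu+C^*)$.

The first and third estimates already require (2.11) and an analogue of (2.12), and they test the subproblems with different functions. Our proof replaces everything beyond (2.11) and (2.12) with (2.13) and the final display. It needs no auxiliary iterate $\hat w$, no separate bound for $E$ or $r$, and no optimization over $\mu$. It does not even use the optimality of $u^*$.

**Remark 2.3 (size of the rate).** Suppose $K$ contains a point $u\ne u^*$. Telescoping $F'(u)-F'(u^*)$ along the $s_j$ and using (2.3)–(2.5) gives $\kappa\le C_1^2C_2$. A single diagonal term of (2.4), together with (2.5), gives $\kappa\le C_2$. Hence $t=\kappa^2/(C_1C_2)^2$, and

$$(\sqrt{1+C^*}+\sqrt{C^*})^2>4C^*>4/t.$$

So (2.9) guarantees more than four times the energy decrease guaranteed by (2.10).

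For $C_1=C_2=\kappa=1$, the factor $1-\alpha$ in (2.9) cannot be lowered. Take $m=1$, $V=\mathbb R$, $K=[0,\infty)$ and $F(v)=v+v^2/2$. Then $u^*=0$, $w=(1-\alpha)u$, and $F(w)/F(u)\to1-\alpha$ as $u\to0^+$. We make no claim of sharpness when $t<1$.

**Remark 2.4 (local constants).** The points $u^*$, $x_j$, $z_j$ and $w$ all lie in the convex set $\{v\in K:F(v)\le F(u)\}$. It is therefore enough to have (2.4) and (2.5) when the arguments of $F'$ belong to this set.

**3. Applications to the obstacle problem.** We record what (2.9) gives for the examples of [8]. The decomposition estimates in this section are quoted from there and play no role in Theorem 2.1.

Let $S_h\subset H_0^1(\Omega)$, with $\Omega\subset\mathbb R^d$ and $d\le3$, be the piecewise linear finite element space on a shape regular quasi-uniform mesh of size $h$. For a linear functional $f$, take

$$V=S_h,\qquad K=\{v\in S_h:v\ge0\},\qquad F(v)=\frac12\int_\Omega|\nabla v|^2\,dx-f(v),$$

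and let $K_i$ consist of the nonnegative functions in $V_i$. With the norm $\|\nabla v\|_{L^2}$ we have $\kappa=1$. Below, $C$ denotes a constant independent of the mesh sizes and the overlap.

**3.1. Overlapping subdomains.** Let subdomains of diameter of order $H$ overlap by $\delta$, and color them with $m$ colors so that subdomains of one color are disjoint. Each color defines one subspace $V_i$, and here $C$ may depend on $m$. The Cauchy–Schwarz inequality gives $C_2\le m$, or $C_2\le m+1$ when a coarse space of mesh size $H$ is added.

By [8, §3.2], (2.3) holds with $C_1\le C(1+\delta^{-1})$ without the coarse space, and with $C_1\le Cc_d(1+(H/\delta)^{1/2})$ with it. Here $c_1=1$, $c_2=1+|\log(H/h)|^{1/2}$ and $c_3=(H/h)^{1/2}$. The energy reduction factors of the one-level and two-level DD methods are thus at most

$$1-\frac{\alpha}{C(1+\delta^{-2})}\qquad\text{and}\qquad1-\frac{\alpha}{Cc_d^2(1+H/\delta)}.$$

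**3.2. Multigrid.** Take $J$ nested quasi-uniform meshes whose sizes decrease geometrically at a fixed ratio, with one subspace for each nodal basis function on each level. By [8, §3.3], we have $C_1\le C\tilde c_dJ^{1/2}$ and $C_2\le C$, where $\tilde c_1=1$, $\tilde c_2=1+|\log h|^{1/2}$ and $\tilde c_3=h^{-1/2}$. The reduction factor of the MG method is thus at most

$$1-\frac{\alpha}{C\tilde c_d^{\,2}J}.$$

In all three cases Algorithm 2 allows $\alpha=1$. The dependence on the mesh parameters is the same as in [8]; only the constants improve.
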